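# Which asset leads? Information flow under multi-scale lead-lag relationships with high coherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-scale model of Hayashi and Koike, every frequency band has its own correlation and its own time-lag. We ask how these lags combine into a net flow of information, in the sense of Granger, between the two assets. For finitely many bands we find the limit of the normalized net flow as the mutual information rate $I$ diverges. The lags are assumed to be $O(I)$ and to satisfy mild non-degeneracy conditions, which fixed lags always do. The limit is given by a harmonic map from the half-plane to a tree. For fixed lags, at most one lag determines the direction and the remaining information splits evenly. Thus an asset can lead on bands carrying almost all the information and still be the net follower. For positive lags of order $I$ we give an explicit necessary and sufficient condition for the backward share to vanish. When all lags are much longer than $I$, the bands contribute additively.

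## 1 Introduction

Traders with different horizons act on different frequency components of prices, so one asset may lead another at one time scale and follow it at the next. Hayashi and Koike [13, 14] model this by two Brownian motions $B^1,B^2$, jointly Gaussian with stationary increments, with cross-spectral density

$$f(\lambda)=\sum_j R_je^{-i\theta_j\lambda}1_{\Lambda_j}(\lambda),\qquad \Lambda_j=[-2^{j+1}\pi,-2^j\pi)\cup(2^j\pi,2^{j+1}\pi].\tag{1}$$

A positive $\theta_j$ is read as "asset 1 leads at level $j$". In [14] they estimate the $\theta_j$ consistently from non-synchronous data. They find that NASDAQ quotes typically lead BATS quotes at the finest scales, while the order is mostly reversed at coarser ones.

This paper asks *which of the two then leads overall*: whose past says more about the other's future? The standard measure is Granger causality [11], which for Gaussian processes is equivalent to transfer entropy [1]; see [2] for continuous time. The total information is a sum over the bands. One might therefore expect each band to send its share in the direction of its lag.

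The difficulty is that the directed flows depend on a matrix spectral factorization, which couples all frequencies. This factorization has been computed numerically [8], and explicitly in particular delay models [2, 17]. Simulations show that Granger causality and phase lag can disagree [15], and band-specific delays are treated as a model selection problem in [20]. Classical prediction theory shows that a process with spectral rank one can fail to be regular when its range does not vary analytically [19]. That fact suggests an interaction between bands with different lags, but not its size or direction. We know of no earlier result that determines the net flow in (1).

The main contribution of this paper is to determine it at high coherence, a natural regime for one asset quoted on two exchanges. The band-by-band rule turns out to be correct for very long lags and wrong, at leading order, for fixed ones. For example, take two adjacent bands with a common correlation tending to one and fixed positive lags. If the lags are equal, the share of information flowing backwards tends to $0$. If they differ by any amount, it tends to $1/3$.

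The method draws on three sources. Spectral factorization is viewed as a Dirichlet problem for norms, as in Coifman and Semmes [5]. Linear relations between analytic functions are turned into inequalities between subharmonic functions, as in Eremenko and Sodin [9]. Harmonic maps to trees are studied in [6, 12, 22], and arise as limits of degenerating flat connections in [7]. What is new here is the identification of the limit of the spectral factor, and the rules for information flow that follow from it.

Section 2 gives the setting and Section 3 constructs the limiting object. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. Proofs are in Section 7 and the Appendix.

## 2 Setting

The sum in (1) runs over a finite nonempty set $J\subset\mathbb Z$, with $0<|R_j|<1$. The convention is $E[dB^1_s\,dB^2_t]=\frac1{2\pi}\int f(\lambda)e^{i\lambda(t-s)}d\lambda\,ds\,dt$, and $B_0=0$.

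Let $\mathcal F_0$ be generated by both processes up to time $0$. Given only its own past, $B^\nu_t$ has variance $t$. The rate of information flow from asset 1 to asset 2 is therefore

$$F_{1\to2}=\lim_{t\downarrow0}\frac1{2t}\log\frac{t}{\operatorname{Var}(B^2_t\mid\mathcal F_0)},$$

which is half the Granger causality rate of [2]. We define $F_{2\to1}$ symmetrically, and call $\Delta=F_{1\to2}-F_{2\to1}$ the *net flow*. Put

$$\kappa_j=-\tfrac12\log(1-R_j^2),\qquad I_j=2^j\kappa_j,\qquad I=\sum_{j\in J}I_j .$$

The following is a continuous-time form of the Gelfand–Yaglom formula [10] and Geweke's decomposition [11].

**Proposition 1.** *Both rates exist, and $F_{1\to2}+F_{2\to1}=I$.*

We consider a sequence of models with $J$ fixed, and suppress its index. The set $J$ is partitioned into a fixed family $\mathcal A$ of *classes*. All bands in class $a$ have the same lag $\theta_a$ and the same sign $\epsilon_a$ of $R_j$. The signs $\epsilon_a$ and $\operatorname{sgn}\theta_a$ are constant along the sequence, with $\operatorname{sgn}0=0$.

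**Assumption 1.** $I\to\infty$, $I_j/I\to p_j$ for $j\in J$, and $\theta_a/I\to\vartheta_a\in\mathbb R$ for $a\in\mathcal A$.

**Assumption 2.** (i) If $a\ne b$ and $\epsilon_a=\epsilon_b$, then $\theta_a\neq\theta_b$ and $\log^+(1/|\theta_a-\theta_b|)=o(I)$. (ii) For each $a$, either $\theta_a=0$ or $I|\theta_a|\to\infty$.

If the lags are fixed and the classes are defined by lag and sign, then $\vartheta_a=0$ and Assumption 2 holds automatically. We write $p_a=\sum_{j\in a}p_j$.

## 3 Construction of the limit

Let $\mathbb H=\{z=\lambda+iy:y>0\}$, and let $P[\cdot]$ be the Poisson integral on $\mathbb H$.

We first describe the idea. The spectral factor defines a norm on $\mathbb C^2$ at each $z\in\mathbb H$. The relevant directions in $\mathbb C^2$ are the two coordinate axes and, for each class, the direction along which the spectral density concentrates on its bands. On the logarithmic scale, the norm becomes a point of a tree with one end for each of these directions.

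For $y\ge0$ define the *comb*

$$\mathbb T_y=\{(h,x)\in\mathbb R\times[0,\infty)^{\mathcal A}:\ x_ax_b=0\ (a\ne b),\ \ x_a(h-\vartheta_ay)=0\ (a\in\mathcal A)\}.$$

It is a line with one ray for each class $a$, attached at height $\vartheta_ay$. Its path metric $d$ is the $\ell^1$ distance, and we write $|x|=\sum_ax_a$. The set of ends is $\mathcal E=\{+,-\}\cup\mathcal A$. The functions

$$\beta_\pm=|x|\mp h,\qquad \beta_a=|x|-2x_a+|h-\vartheta_ay|$$

decrease at unit speed towards the corresponding ends. On the line $(e,e')$ joining two ends, $\beta_e+\beta_{e'}$ is a constant $\delta_{ee'}=\delta_{e'e}$:

$$\delta_{+-}=0,\qquad\delta_{\pm a}=\mp\vartheta_ay,\qquad\delta_{ab}=|\vartheta_a-\vartheta_b|y .$$

A *harmonic section* is a continuous map $\xi=(h,x)$ with $\xi(z)\in\mathbb T_y$ that has the following property. Off a discrete exceptional set, $\xi$ locally stays on the line joining two fixed ends $e,e'$, and $\beta_e(\xi)$ is harmonic there.

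The boundary data are $\phi=(\phi_a)$, where $\phi_a=\sum_{j\in a}2^{-j}p_j1_{\Lambda_j}$. Thus $\int\phi_a=2\pi p_a$. Put $H=P[|\phi|]$ and

$$\mathcal M_\rho u=\frac\rho\pi\int_0^\pi u(\rho e^{it})\sin t\,dt .$$

For bounded $\varphi$ with compact support, $\mathcal M_\rho P[\varphi]\to\frac1{2\pi}\int\varphi$ as $\rho\to\infty$.

**Proposition 2.** *There is a unique bounded harmonic section $\xi=(h,x)$ on $\mathbb H$ that tends to $(0,\phi(\lambda))$ at every real $\lambda$ other than the band edges. With $w_\pm=\max(\pm h,0)$ and $w_a=x_a$, the limits*

$$s_e=\lim_{\rho\to\infty}\mathcal M_\rho w_e\qquad(e\in\mathcal E)$$

*exist, and at most one of them is nonzero. Moreover, $s_a=0$ whenever $\vartheta_a\ne0$.*

We call $s_e$ the *margin* of $e$. An end with positive margin is the *winner*.

## 4 Asymptotic theory

**Theorem 1.** *Under Assumptions 1–2,*

$$\frac\Delta I\to s_+-s_-+\sum_{a\in\mathcal A}s_a\operatorname{sgn}\theta_a .$$

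By Proposition 1, this determines the limiting share of each of the two flows. The next theorem covers lags that are $o(I)$, including fixed lags. In that case the construction is homogeneous in the weights $p_j$, so the margins make sense for weights of any total.

**Theorem 2.** *Suppose that $\vartheta_a=0$ for all $a$. Then $s_\pm=0$, and $s=(s_a)$ depends only on the bands, their weights and their partition into classes. Under Assumptions 1–2, therefore, $\Delta/I\to s_{a^*}\operatorname{sgn}\theta_{a^*}$ if there is a winner $a^*$, and $\Delta/I\to0$ otherwise. The margins obey the following rules.*

(a) *We have $p_a-\sum_{b\ne a}p_b\le s_a-\sum_{b\ne a}s_b$ and $s_a\le p_a$. In particular, a class holding more than half of the total weight wins.*

(b) *If only the classes $a$ and $b$ carry weight, then $s_a-s_b=p_a-p_b$.*

(c) *Let $s'$ be the margins of a given configuration. Add one band $\Lambda_j$ with weight $p$ and class $b$. As $j\to\infty$, the new margins converge to the point of $\mathbb T_0$ reached from $s'$ by moving a distance $p$ towards the end $b$.*

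**Remark 1.** In (c), the new weight is added to the margin if $b$ was the winner or there was none. Otherwise it is subtracted, and $b$ takes over with any excess. For widely separated scales, read from coarse to fine, this is the Boyer–Moore majority vote algorithm [4].

**Remark 2.** Replacing $B^2_t$ by $B^2_{t+u}$ subtracts $u$ from every lag. For fixed lags with a winner, the limit of $\Delta/I$ becomes $s_{a^*}\operatorname{sgn}(\theta_{a^*}-u)$. As a function of $u$ it jumps only at the winning lag. The other lags leave no trace in it.

Next we ask how long the lags must be before an asset that leads at every scale sends almost all the information. Define

$$\gamma(\lambda)=\frac1\pi\int\frac{|\phi(t)|}{(\lambda-t)^2}\,dt\in(0,\infty].$$

**Theorem 3.** *Suppose that Assumptions 1–2 hold, with all $p_j>0$ and all $\vartheta_a>0$. Then $F_{2\to1}/I\to0$ if and only if*

$$\min_{2^{j+1}\pi\le\lambda\le2^{j'}\pi}\gamma(\lambda)\le\min(\vartheta_a,\vartheta_b)\tag{2}$$

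*for every two consecutive elements $j<j'$ of $J$ that lie in different classes $a,b$. Otherwise $F_{2\to1}/I$ has a positive limit.*

Condition (2) always fails when $j'=j+1$, because $\gamma=\infty$ on the closed bands. The last theorem needs neither assumption.

**Theorem 4.** *There is a universal constant $C$ such that, whenever all lags are nonzero,*

$$\Big|\Delta-\sum_{j\in J}I_j\operatorname{sgn}\theta_j\Big|\le C\,|J|\,\frac{(1+\max_j\kappa_j)^2}{\min_j|\theta_j|}.$$

**Remark 3.** For fixed $J$ and $I\to\infty$, the band-by-band rule thus holds once $\min_j|\theta_j|/I\to\infty$. Theorem 3 shows that lags of order $I$ do not suffice in general. Theorem 4 also covers the regime of [14], where the finest level $N$ tends to infinity, provided the lags stay away from $0$ and the $|R_j|$ stay away from $1$. The error is then $O(N)$, while $I$ is of order $2^N$.

## 5 Examples

*Two adjacent bands.* Let $J=\{0,1\}$ and $R_0=R_1\uparrow1$, with fixed lags and $\theta_1>0$. The weights are $1/3$ and $2/3$. If $\theta_0=\theta_1$, Theorem 2(a) gives $F_{2\to1}/I\to0$. For every other $\theta_0$, positive or negative, Theorem 2(b) gives $F_{2\to1}/I\to1/3$.

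*A minority decides.* Take three bands with weights $0.45$, $0.45$ and $0.1$, from coarse to fine. Give the first two distinct fixed positive lags, and the third a fixed negative lag. The band-by-band rule predicts $\Delta/I\to0.8$. However, the first two bands cancel by Theorem 2(b). By Theorem 2(c), the true limit is arbitrarily close to $-0.1$ when the third band is fine enough. The weight $0.1$ can be replaced by any smaller positive number, with the other two kept equal.

*The threshold.* Let $J=\{0,2\}$ and $\kappa_0=\kappa_2=\kappa\to\infty$. Let $\theta_j=t_j\kappa$ with distinct constants $t_j>0$. By Theorem 3, the backward share vanishes exactly when

$$\min(t_0,t_2)\ge\frac1{\pi^2}\min_{4<v<16}\Big(\frac4{v-4}-\frac2{v-1}+\frac8{16-v}-\frac{16}{64-v}\Big)\approx0.14 .$$

## 6 Conclusion

At high coherence, scale-by-scale lags that are $o(I)$ and non-degenerate do not combine additively into a direction of information flow. At most one of them sets the direction, and it need not be the lag of the most informative band. The additive reading returns when all lags are much longer than $I$.

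We have not treated nonzero lags of order $1/I$ or smaller, or mixtures in which only some lags are much longer than $I$. We give no rate in Theorem 1. Since $I$ grows only logarithmically as $|R_j|\to1$, we make no claim about the size of the effect at empirically observed correlations.

## 7 Proofs

We use three standard facts from [16, Chapter 3].

- The upper semicontinuous regularization of the $\limsup$ of subharmonic functions that are locally uniformly bounded above is subharmonic or identically $-\infty$.
- Discrete sets are removable for continuous subharmonic functions.
- For subharmonic functions bounded above, the maximum principle may ignore countably many boundary points.

For a bounded analytic vector function $V$ on $\mathbb H$ we also use the Poisson inequality $\log|V|\le P[\log|V|]$. Throughout, $\Omega=2^{1+\max J}\pi$ and $k=\sum_j\kappa_j1_{\Lambda_j}$, so that $\int k=2\pi I$.

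### 7.1 Proof of Proposition 1

With the transform $\int(\cdot)e^{i\lambda t}dt$, the spectral density of $dB$ is $S=\begin{pmatrix}1&f\\\bar f&1\end{pmatrix}$. It is bounded and uniformly positive definite. By the matrix factorization theorem [18, 21], $S=\Phi\Phi^*$ on $\mathbb R$, where $\Phi$ and $\Phi^{-1}$ are bounded and analytic in $\mathbb H$. The factor is unique up to a constant unitary matrix on the right.

Since $\Phi$ is unitary for $|\lambda|>\Omega$, the formula $\Phi(z)=(\Phi(\bar z)^*)^{-1}$ continues it analytically to $\{|z|>\Omega\}\cup\{\infty\}$. Normalize by $\Phi(\infty)=\mathrm{Id}$. Uniqueness gives $\overline{\Phi(-\bar z)}=\Phi(z)$. Hence $\Phi-\mathrm{Id}$ is the transform of a real matrix function $G\in L^2(0,\infty)$, and

$$\Phi(iy)=\mathrm{Id}+A/y+O(y^{-2})$$

for a real matrix $A$.

The factorization gives the representation $dB_t=dW_t+(\int_{-\infty}^tG(t-s)dW_s)\,dt$ with a standard bivariate Brownian motion $W$. Because $\Phi^{\pm1}$ are bounded and analytic, the increments of $W$ and $B$ generate the same filtration. If $G_\nu$ is the $\nu$-th row of $G$, then

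$$\operatorname{Var}(B^\nu_t\mid\mathcal F_0)=t-\int_0^\infty\Big|\int_0^tG_\nu(s+u)\,du\Big|^2ds=t-t^2\|G_\nu\|_2^2+o(t^2).$$

Plancherel's identity, $S_{\nu\nu}=1$ and the Poisson formula give

$$\|G_\nu\|_2^2=\frac1\pi\int\operatorname{Re}(1-\Phi_{\nu\nu})\,d\lambda=\lim_{y\to\infty}y\,(1-\Phi_{\nu\nu}(iy))=-A_{\nu\nu}.$$

Thus $A_{11}=-2F_{2\to1}$ and $A_{22}=-2F_{1\to2}$. Finally, $\log|\det\Phi|=-P[k]$, so $\operatorname{tr}A=-\frac1\pi\int k=-2I$. ∎

For later use put $\Psi=(\det\Phi)^{1/2}\Phi^{-1}$, with $\Psi(\infty)=\mathrm{Id}$. It is unitary for real $|\lambda|>\Omega$. It satisfies

$$\Psi(iy)=\mathrm{Id}+M/y+O(y^{-2}),\qquad \tfrac12(M+M^\top)=\begin{pmatrix}-\Delta&\mu\\\mu&\Delta\end{pmatrix}\tag{3}$$

for some real $\mu$. On the real axis, for $v=(v_1,v_2)\in\mathbb C^2$,

$$|\Psi v|^2=e^{-k}|\Phi^{-1}v|^2=e^{-k}\,v^*S^{-1}v=e^{-k}|v_1|^2+e^{k}|v_2-\bar fv_1|^2 .\tag{4}$$

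### 7.2 Proof of Proposition 2

We begin with a form of Carleman's inequality.

**Lemma 1.** *Let $u$ be bounded and continuous on $\{z\in\mathbb H:|z|\ge\rho\}$, and subharmonic in its interior. Suppose that $\limsup_{z\to\lambda}u(z)\le q(\lambda)$ for all but finitely many real $|\lambda|>\rho$, where $q$ is bounded, piecewise continuous and integrable. Put*

$$\Gamma=\mathcal M_\rho u+\frac1{2\pi}\int_{|\lambda|>\rho}q(\lambda)\Big(1-\frac{\rho^2}{\lambda^2}\Big)d\lambda .$$

*Then $\limsup_{y\to\infty}y\,u(iy)\le2\Gamma$. If $q$ has compact support, then $u(z)\le(2\Gamma+o(1))\,y/|z|^2$ as $|z|\to\infty$, and so $\limsup_{\rho'\to\infty}\mathcal M_{\rho'}u\le\Gamma$.*

**Proof.** The map $z+\rho^2/z$ sends the region onto $\mathbb H$. The transported boundary function has integral $2\pi\Gamma$. Bound $u$ by the Poisson integral of this function and expand the kernel at infinity. ∎

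Existence of $\xi$ is proved in the Appendix, and uniqueness follows from Lemma A.1(c) there. By Lemma A.1(a) and the maximum principle,

$$|h|+|x|=\max\{\beta_+(\xi),\beta_-(\xi)\}\le H,\qquad H(z)\le8y/|z|^2\quad(|z|\ge2\Omega).\tag{5}$$

For large $|z|$, (5) gives $|h|<|\vartheta_a|y$ whenever $\vartheta_a\ne0$, so that $x_a=0$ for these classes. In that region at most one $w_e$ is nonzero at each point. Moreover,

$$\beta_e(\xi)=|w|-2w_e\qquad\text{for } e\in\mathcal E_0:=\{+,-\}\cup\{a:\vartheta_a=0\}.\tag{6}$$

Where $w_e>0$, both $-w_e$ and $w_e$ are of the form (6), hence subharmonic. So $w_e$ is harmonic where it is positive, and therefore subharmonic throughout the region.

Lemma 1 with $q=0$ now shows that $\mathcal M_\rho w_e$ has a limit $s_e$, and that $w_e(z)\le(2s_e+o(1))y/|z|^2$. This upper bound and the convergence of the means imply

$$\rho\,w_e(\rho e^{it})\to2s_e\sin t\quad\text{in }L^1(\sin t\,dt).$$

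Since $w_ew_{e'}=0$ for $e\neq e'$, we get $s_es_{e'}=0$. ∎

### 7.3 Proof of Theorem 1

To the ends we attach the vectors

$$v_+=(1,0),\qquad v_-=(0,1),\qquad v_a(z)=(e^{-i\theta_az/2},\ \epsilon_ae^{i\theta_az/2}).$$

**Lemma 2.** *The functions $I^{-1}\log|\Psi v_e|^2$ are uniformly bounded above on bounded subsets of $\mathbb H$. Off the exceptional set of $\xi$,*

$$\limsup I^{-1}\log|\Psi v_e|^2\le\beta_e(\xi)\qquad(e\in\mathcal E).$$

**Proof.** On the real axis, (4) gives $|\Psi v_\pm|^2=e^k$ and $|\Psi v_a|^2\le5e^k$. On a band $\Lambda_j$ of class $a$, the last modulus in (4) equals $1-|R_j|\le e^{-2\kappa_j}$. Hence $|\Psi v_a|^2\le2e^{-k}$ there.

Apply the Poisson inequality to the bounded functions $\Psi v_\pm$ and $e^{i|\theta_a|z/2}\Psi v_a$. This proves the first claim. It also shows that the regularized upper limits $u_e$ of $I^{-1}\log|\Psi v_e|^2$ satisfy

$$u_\pm\le H,\qquad u_a\le|\vartheta_a|y+P[\,|\phi|-2\phi_a].\tag{7}$$

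Next we claim that, at every $z\in\mathbb H$,

$$I^{-1}\log|\det(v_e,v_{e'})|^2\to\delta_{ee'} .$$

This is immediate unless $e=a$ and $e'=b$ are both classes. In that case, with $t=|\theta_a-\theta_b|$,

$$|\det(v_a,v_b)|^2=e^{ty}\,|1-\epsilon_a\epsilon_be^{itz}|^2 .$$

The last factor lies between $(1-e^{-ty})^2$ and $4$. If $\epsilon_a\ne\epsilon_b$, it is also bounded away from zero uniformly in $t\ge0$. The claim follows from Assumption 2(i).

For distinct ends $c,e,e'$, Cramer's rule reads

$$\det(v_e,v_{e'})\,v_c=\det(v_c,v_{e'})\,v_e+\det(v_e,v_c)\,v_{e'} .$$

Apply $\Psi$, take logarithms of norms, pass to upper limits and regularize. We obtain

$$u_c+\delta_{ee'}\le\max\{u_e+\delta_{ce'},\ u_{e'}+\delta_{ce}\}.\tag{8}$$

By Lemma A.1(b), $D=\max_e\{u_e-\beta_e(\xi)\}$ is subharmonic off the exceptional set. By (7) and the boundedness of $\xi$, it is bounded above. Its upper limit is at most $0$ at every real point other than the band edges. Hence $D\le0$ by the maximum principle. ∎

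**Proof of Theorem 1.** Each step below applies Lemma 1 on a large fixed semicircle. We then pass to the limit along the sequence, using Lemma 2 and Fatou's lemma, and finally let $\rho\to\infty$. Write $|s|=\sum_es_e$.

*Step 1: an upper bound.* The function $\log\|\Psi\|^2$ is subharmonic and vanishes for real $|\lambda|>\Omega$. For a real unit vector $v$, (3) gives $y\log|\Psi(iy)v|^2\to2v^\top Mv$. Lemma 1 therefore yields

$$\sqrt{\Delta^2+\mu^2}\le\mathcal M_\rho\log\|\Psi\|^2,\qquad v^\top Mv\le\mathcal M_\rho\log|\Psi v|^2 .\tag{9}$$

Since $\|\Psi\|^2\le|\Psi v_+|^2+|\Psi v_-|^2$, Lemma 2 gives $\limsup I^{-1}\log\|\Psi\|^2\le|w|$. Thus

$$\limsup I^{-1}\sqrt{\Delta^2+\mu^2}\le|s| .\tag{10}$$

This proves the theorem when there is no winner.

*Step 2: a winner with constant vector.* If $+$ wins, take $v=v_+$ in (9). By (6), $\limsup(-\Delta/I)\le|s|-2s_+=-s_+$. With (10) this gives $\Delta/I\to s_+$. The end $-$ is symmetric.

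If a class $a$ with $\theta_a=0$ wins, take $v=v_a/\sqrt2$. Then $\limsup\epsilon_a\mu/I\le-s_a$, and (10) forces $\Delta/I\to0$.

*Step 3: a winner with nonzero lag.* Let class $a$ win, so that $\vartheta_a=0$. By exchanging the assets we may assume $\theta:=\theta_a>0$. We shall replace $e^{i\theta z}$ by a function that is very close to it on our semicircle but decays along the real axis.

Put $m=8I$ and $r=\sqrt{m/\theta}$. Since $\theta=o(I)$ and $I\theta\to\infty$, we have

$$r\to\infty,\qquad r=o(I).$$

The function $e^{i\theta z+im/z}=\sum_{n\in\mathbb Z}c_n(z/r)^n$ has modulus one on $|z|=r$, so $\sum|c_n|^2=1$. Let $L_+$ and $L_-$ be the sums over $n\ge0$ and $n<0$. By the Cauchy–Schwarz inequality,

$$|L_+|\le(1-|z/r|^2)^{-1/2}\quad(|z|<r),\qquad|L_-|\le(|z/r|^2-1)^{-1/2}\quad(|z|>r).$$

Define

$$g=e^{-im/z}L_-=e^{i\theta z}-e^{-im/z}L_+ .$$

We have $|e^{-im/z}|=e^{-my/|z|^2}\le1$ in $\mathbb H$. Use the first expression for $|z|\geq r$ and the second for $|z|\le r$. It follows that $g$ is bounded and analytic in $\mathbb H$, that $g(iy)\to0$, and that

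$$\int_{\mathbb R}\log(1+|g|^2)\,d\lambda\le Cr,\qquad|g-e^{i\theta z}|\le2e^{-my/|z|^2}\quad(|z|\le r/2),\tag{11}$$

with $C$ universal.

Let $u=\log|\Psi\cdot(1,\epsilon_ag)^\top|^2$. By (3), $\liminf_{y\to\infty}y\,u(iy)\ge-2\Delta$. For real $|\lambda|>\Omega$ we have $u=\log(1+|g|^2)$. Lemma 1 and (11) give

$$-\Delta\le\mathcal M_\rho u+Cr .$$

On $|z|=\rho$, once $r\ge2\rho$,

$$|\Psi\cdot(1,\epsilon_ag)^\top|\le|\Psi v_a|+2\|\Psi\|e^{-my/|z|^2}.$$

Hence, almost everywhere on the semicircle,

$$\limsup u/I\le\max\{|w|-2w_a,\ |w|-16y/|z|^2\}=|w|-2w_a,$$

where the equality uses (5). Since $r=o(I)$, we conclude that $\limsup(-\Delta/I)\le-s_a$. With (10), $\Delta/I\to s_a$. ∎

### 7.4 Proof of Theorem 2

When all $\vartheta_a$ vanish, $(-h,x)$ is a harmonic section with the same boundary values as $(h,x)$. Hence $h\equiv0$. The problem that defines $x$ does not involve the lags.

As in Section 7.2, both $x_a$ and $|x|-2x_a$ are subharmonic, now on all of $\mathbb H$. Thus $x_a\le P[\phi_a]$ and $|x|-2x_a\le P[\,|\phi|-2\phi_a]$. Applying $\lim\mathcal M_\rho$ proves (a). Applying (a) to every class proves (b).

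For (c), let $\xi'$ and $\xi$ be the sections before and after the band is added. Regard $s'$ and $s$ as points of $\mathbb T_0$, so that $\beta_e(s)=\lim_\rho\mathcal M_\rho\beta_e(\xi)$. By Lemma A.1(c), $d(\xi,\xi')\le2^{-j}p$.

Fix $\rho$ above all the old bands and apply Lemma 1 to $\beta_e(\xi)$. The boundary function is $-2^{-j}p1_{\Lambda_j}$ for $e=b$, and $2^{-j}p1_{\Lambda_j}$ otherwise. Letting $j\to\infty$ and then $\rho\to\infty$, we get

$$\limsup_j\beta_b(s)\le\beta_b(s')-p,\qquad\limsup_j\beta_e(s)\le\beta_e(s')+p\quad(e\ne b).$$

Choose $e$ so that $s'$ lies on the line $(e,b)$. On $\mathbb T_0$ we have $\beta_e+\beta_b\ge0$, with equality only on that line. By (a), $s$ stays bounded. Each of its limit points must then lie on the line and satisfy $\beta_b=\beta_b(s')-p$. ∎

### 7.5 Proof of Theorem 3

Here $x=0$ near infinity, so Theorem 1 gives $\Delta/I\to\lim_\rho\mathcal M_\rho\beta_-(\xi)$. Also $\mathcal M_\rho H\to1$.

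The function $\beta_-(\xi)-H$ is nonpositive and subharmonic, with zero boundary values. Unless it vanishes identically, it is negative everywhere, and then Lemma 1 makes the limit of its means negative. Hence $F_{2\to1}/I\to0$ if

$$|x|+h\equiv H,\tag{12}$$

and the limit is positive otherwise.

The ratio $H(\lambda+iy)/y$ is strictly decreasing in $y$, and tends to $\gamma(\lambda)$ as $y\downarrow0$. So the components of $\{H>\vartheta y\}$ correspond one-to-one to the component intervals of $\{\gamma>\vartheta\}$ above which they lie. (The same regions occur in Biane's work on free convolution [3].) Since $\gamma$ is even, (2) is equivalent to the following statement:

(∗) For every $a$, no component interval of $\{\gamma>\vartheta_a\}$ meets both a band of class $a$ and a band of another class.

Suppose that (12) holds. On the open set $\{x_a>0\}$ we have $x_a=H-\vartheta_ay$. This set is therefore contained in $\{H>\vartheta_ay\}$ and relatively closed there, so it is a union of components. It contains the points close to the interior of a band of class $a$, and none close to the interior of another band. This gives (∗).

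Conversely, assume (∗). Let $V_a$ be the union of the component intervals of $\{\gamma>\vartheta_a\}$ that meet bands of class $a$. These sets are disjoint. Indeed, if $\vartheta_a\le\vartheta_b$, an interval of $V_b$ meeting $V_a$ would be contained in $V_a$, contrary to (∗). Define

$$x_a(z)=(H(z)-\vartheta_ay)^+\,1_{V_a}(\lambda),\qquad h=H-|x| .$$

At points above $\partial V_a$ we have $H<\vartheta_ay$, so $x_a$ vanishes near them. Thus $(h,x)$ is continuous and locally lies on a line $(-,a)$ or $(-,+)$, where $\beta_-=H$ is harmonic. It is bounded and has the required boundary values. By uniqueness it equals $\xi$, and (12) holds. ∎

### 7.6 Proof of Theorem 4

Let $g$ be bounded and analytic in $\mathbb H$, with $g(iy)\to0$. The first coordinate of $\Phi^{-1}(iy)(1,g(iy))^\top$ is $1+2F_{2\to1}/y+o(1/y)$. The Poisson inequality and (4) therefore give

$$F_{2\to1}\le\frac1{4\pi}\int\log\big(1+e^{2k}|g-\bar f|^2\big)\,d\lambda .\tag{13}$$

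Put $T=\min|\theta_j|$, $\kappa=\max\kappa_j$, $m=\lceil\kappa/2\rceil+2$ and $\ell=2m/T$. Let $Z$ be a random variable with density proportional to $(\sin(t/\ell)/t)^{2m}$. Its characteristic function is supported in $[-T,T]$. Hence

$$g(\lambda)=\sum_{\theta_j>0}R_je^{i\theta_j\lambda}\Pr(\lambda-Z\in\Lambda_j)$$

is the transform of a bounded function with compact support in $[0,\infty)$, and is admissible in (13).

Split $f=f_++f_-$ according to the sign of the lags. Let $\eta(\lambda)$ be the distance from $\lambda$ to the nearest band edge. Then $|g-\bar f_+|\le2\Pr(|Z|\ge\eta)$. The integrand in (13) is thus at most

$$\log(1+e^{2k}|f_-|^2)+2\log\big(1+2e^\kappa\Pr(|Z|\ge\eta)\big).$$

The first term contributes $\sum_{\theta_j<0}I_j$.

For the second, note that $(\sin u/u)^{2m}\ge2/3$ for $|u|\le m^{-1/2}$. This gives $\Pr(|Z|\ge\ell u)\le2u^{1-2m}$, so $e^\kappa\Pr(|Z|\ge\ell u)\le2u^{-3}$ for $u\ge e$. There are at most $4|J|$ edges, so the second term contributes at most $C|J|\ell(1+\kappa)$. Hence

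$$F_{2\to1}\le\sum_{\theta_j<0}I_j+C|J|(1+\kappa)^2/T .$$

The symmetric bound holds for $F_{1\to2}$. Since the two rates sum to $I$, the theorem follows. ∎

## A Appendix: Fundamental properties of harmonic sections

The arguments here adapt standard ones for harmonic maps to trees [6, 12, 22]. We include them because our tree moves with $y$ and the boundary data jump.

Two relations hold in $\mathbb T_y$. First,

$$d(\xi,\xi')=\max_e\{\beta_e(\xi')-\beta_e(\xi)\},\tag{A.1}$$

because every segment extends to an end. Second, for distinct ends $c,e,e'$,

$$\beta_c+\delta_{ee'}\le\max\{\beta_e+\delta_{ce'},\ \beta_{e'}+\delta_{ce}\},\quad\text{with equality on the line }(e,e').\tag{A.2}$$

To see this, let $o$ be the point common to the three lines joining these ends, and subtract $\beta_c(o)+\beta_e(o)+\beta_{e'}(o)$ from both sides. The right side becomes $d(\cdot,o)$. The left side becomes $\beta_c-\beta_c(o)$, which is at most $d(\cdot,o)$ and equals it on $(e,e')$.

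**Lemma A.1.** *Let $\xi$ be a harmonic section on a subdomain of $\mathbb H$.*

(a) *Every $\beta_c(\xi)$ is subharmonic.*

(b) *If subharmonic functions $u_e$ satisfy (8), then $\max_e\{u_e-\beta_e(\xi)\}$ is subharmonic off the exceptional set.*

(c) *If $\xi'$ is another harmonic section, then $d(\xi,\xi')$ is subharmonic.*

**Proof.** Near a non-exceptional point, $\xi$ lies on a line $(e,e')$. Both $\beta_e(\xi)$ and $\beta_{e'}(\xi)=\delta_{ee'}-\beta_e(\xi)$ are harmonic there. By the equality in (A.2), every other $\beta_c(\xi)$ is a maximum of two harmonic functions. Removability gives (a).

Subtracting that equality from (8) gives

$$u_c-\beta_c(\xi)\le\max\{u_e-\beta_e(\xi),\ u_{e'}-\beta_{e'}(\xi)\}.$$

So the maximum over all ends equals the subharmonic function on the right. This proves (b).

For (c), take $u_e=\beta_e(\xi')$ and use (a), (A.2), (A.1) and removability. ∎

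A *star* is the set of nonnegative vectors $w=(w_e)$, of a given dimension at least two, with at most one nonzero coordinate. Put $b_e=|w|-2w_e$.

**Lemma A.2.** *Let $w$ be a continuous $H^1_{\rm loc}$ map from a disc to a star. Suppose that each $b_e(w)$ is subharmonic and that $Q=\sum_e(\partial_zw_e)^2$ is holomorphic. Then, off a discrete set, $w$ locally uses only two coordinates $e,e'$, and $w_e-w_{e'}$ is harmonic.*

**Proof.** At almost every point at most one $\nabla w_e$ is nonzero. If $Q\equiv0$, then $w$ is constant.

Otherwise, near a point with $Q\ne0$, take the conformal coordinate $\zeta=2\int\sqrt Q\,dz$. In this coordinate the nonzero gradient equals $\pm(1,0)$ almost everywhere. So $w$ depends only on $\operatorname{Re}\zeta$, and each $b_e(w)$ is a convex function of $\operatorname{Re}\zeta$ with slopes $\pm1$. The path $w$ thus has unit speed and finitely many corners. It cannot turn back, since some $b_e(w)$ would then have a strict local maximum. Hence it runs along a line of the star at unit speed. ∎

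**Existence in Proposition 2.** Let $\chi_n$ be an increasing sequence of Lipschitz functions with values in $[0,1]$. Choose them to vanish near the band edges and to equal $1$ at distance at least $1/n$ from them.

For $n\ge2\Omega$, on the half-disc $\mathbb H_n=\mathbb H\cap\{|z|<n\}$, minimize

$$E(\xi)=\int\Big(|\nabla h|^2+\sum_a|\nabla x_a|^2\Big)$$

among $H^1$ maps with $\xi(z)\in\mathbb T_y$ almost everywhere. The trace is prescribed as $(0,\chi_n\phi)$ on the diameter and $0$ on the arc.

An admissible map is $x=(\chi_n\phi)(\lambda)(1-y/y_1)^+$, with small $y_1>0$, together with $h=y\,\omega(z)$. Here $\omega$ is Lipschitz, equals $\vartheta_a$ on the support of $x_a$, and vanishes on the arc. The constraint is closed under almost everywhere convergence, so a minimizer $\xi_n$ exists.

*Subharmonicity.* For every admissible map, $\nabla h=\vartheta_b\nabla y$ almost everywhere on $\{x_b>0\}$. Therefore

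$$|\nabla\beta_\pm|^2=|\nabla h|^2+\sum_b|\nabla x_b|^2\mp2\sum_b\vartheta_b\,\partial_yx_b,$$

$$|\nabla\beta_a|^2=|\nabla(h-\vartheta_ay)|^2+\sum_b|\nabla x_b|^2+2\sum_b|\vartheta_b-\vartheta_a|\,\partial_yx_b .$$

So $\int|\nabla\beta_e(\xi)|^2-E(\xi)$ depends only on the trace.

Let $\psi\ge0$ be a test function and $t>0$. Move $\xi_n(z)$ a distance $t\psi(z)$ towards the end $e$. This operation is Lipschitz in $(y,\xi,t\psi)$, so the result is admissible. It replaces $\beta_e(\xi_n)$ by $\beta_e(\xi_n)-t\psi$. Minimality gives $\int\nabla\beta_e(\xi_n)\cdot\nabla\psi\le0$, so $\beta_e(\xi_n)$ is subharmonic. Taking $e=\pm$ shows that $|h_n|+|x_n|\le H$.

*Continuity.* By the planar Poincaré inequality, the mean oscillation of $\xi_n$ over discs shrinking to a point $z_0$ tends to zero. Any limit point $\xi^0$ of the means therefore lies in $\mathbb T_{y_0}$. For every $e$, $\beta_e(\xi^0)$ is the value at $z_0$ of the upper semicontinuous version of $\beta_e(\xi_n)$.

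By (A.1), this determines $\xi^0$, and so defines $\xi_n$ at every point. Upper semicontinuity of all the $\beta_e(\xi_n)$ and (A.1) then give continuity. The same argument works at the boundary, because each $\beta_e(\xi_n)$ lies below the harmonic extension of its Lipschitz trace.

*Local structure.* Fix $z_0$ and put $\vartheta=h_n(z_0)/y_0$. Near $z_0$, only rays with $\vartheta_a=\vartheta$ are used. So

$$w=\big((h_n-\vartheta y)^+,\ (h_n-\vartheta y)^-,\ (x_{n,a})_{\vartheta_a=\vartheta}\big)$$

maps into a fixed star. Its Dirichlet energy differs from $E$ by a term that depends only on the trace, so $w$ is a local minimizer.

Stationarity under changes of the independent variable says that $Q$ is weakly holomorphic, hence holomorphic. The functions $b_e(w)$ differ from $\beta_e(\xi_n)$ by multiples of $y$, so they are subharmonic. By Lemma A.2, $\xi_n$ is a harmonic section.

*Passage to the limit.* For $n'>n$, Lemma A.1(c) and the bound on $H$ in (5) give

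$$d(\xi_n,\xi_{n'})\le P[(1-\chi_n)|\phi|]+8/n\quad\text{on }\mathbb H_n .$$

Thus $\xi_n$ converges uniformly on compact subsets of $\overline{\mathbb H}$ that avoid the band edges. The limit $\xi$ is bounded and continuous, and has the required boundary values.

Near any $z_0\in\mathbb H$, both $\xi$ and all $\xi_n$ with large $n$ map into the star at height $\vartheta y$, where $\vartheta=h(z_0)/y_0$. Uniformly convergent subharmonic functions in $H^1_{\rm loc}$ converge in $H^1_{\rm loc}$. Since $Q=(\partial_zb_e(w))^2$ almost everywhere, both hypotheses of Lemma A.2 pass to the limit. Hence $\xi$ is a harmonic section. ∎

## References

1. L. Barnett, A. B. Barrett and A. K. Seth. Granger causality and transfer entropy are equivalent for Gaussian variables. *Phys. Rev. Lett.* 103 (2009).
2. L. Barnett and A. K. Seth. Detectability of Granger causality for subsampled continuous-time neurophysiological processes. arXiv:1606.08644.
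3. P. Biane. On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.* 46 (1997).
4. R. S. Boyer and J S. Moore. MJRTY: a fast majority vote algorithm. In *Automated Reasoning*, Kluwer, 1991.
5. R. R. Coifman and S. Semmes. Interpolation of Banach spaces, Perron processes, and Yang–Mills. *Amer. J. Math.* 115 (1993).
6. M. Conti, S. Terracini and G. Verzini. A variational problem for the spatial segregation of reaction-diffusion systems. *Indiana Univ. Math. J.* 54 (2005).
7. G. Daskalopoulos, S. Dostoglou and R. Wentworth. Character varieties and harmonic maps to $\mathbb R$-trees. *Math. Res. Lett.* 5 (1998).
8. M. Dhamala, G. Rangarajan and M. Ding. Estimating Granger causality from Fourier and wavelet transforms of time series data. arXiv:0711.2729.
9. A. Eremenko and M. Sodin. The value distribution of meromorphic functions and meromorphic curves from the point of view of potential theory. *St. Petersburg Math. J.* 3 (1992).
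10. I. M. Gelfand and A. M. Yaglom. Calculation of the amount of information about a random function contained in another such function. *Amer. Math. Soc. Transl. (2)* 12 (1959).
11. J. Geweke. Measurement of linear dependence and feedback between multiple time series. *J. Amer. Statist. Assoc.* 77 (1982).
12. M. Gromov and R. Schoen. Harmonic maps into singular spaces and $p$-adic superrigidity for lattices in groups of rank one. *Publ. Math. IHÉS* 76 (1992).
13. T. Hayashi and Y. Koike. Wavelet-based methods for high-frequency lead-lag analysis. arXiv:1612.01232.
14. T. Hayashi and Y. Koike. Multi-scale analysis of lead-lag relationships in high-frequency financial markets. arXiv:1708.03992.
15. F. S. Matias et al. Modeling positive Granger causality and negative phase lag between cortical areas. *NeuroImage* 99 (2014).
16. T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
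17. M. L. Rosinberg, G. Tarjus and T. Munakata. Influence of time delay on information exchanges between coupled linear stochastic systems. arXiv:1806.09273.
18. M. Rosenblum and J. Rovnyak. *Hardy Classes and Operator Theory*. Oxford University Press, 1985.
19. Yu. A. Rozanov. *Stationary Random Processes*. Holden-Day, 1967.
20. Multi-band variable-lag Granger causality: a model selection framework over fixed, time-varying, and band-specific delays. arXiv:2508.00658.
21. N. Wiener and P. Masani. The prediction theory of multivariate stochastic processes, I. *Acta Math.* 98 (1957).
22. M. Wolf. Harmonic maps from surfaces to $\mathbb R$-trees. *Math. Z.* 218 (1995).
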